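# Ensemble Kalman DMD for ergodic systems: correctness of nondegenerate limits and global convergence with restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman dynamic mode decomposition (EnKF-DMD) updates Koopman eigenvalues and modes as noisy snapshots arrive. Its existing analysis controls the data misfit, assuming finitely many modes and an exactly linearizable observation map. We prove recovery of the eigenvalues and modes themselves. The system may be any ergodic probability-preserving system, the observable any square-integrable function, and the noise i.i.d. of any finite variance. Continuous spectrum is allowed. The filter has a fixed full-rank ensemble, eigenvalues on the unit circle, modes carried in the moving frame, and vanishing inflation. We first show that, from any initialization, a run whose eigenvalue spread vanishes and whose estimates stay nondegenerate converges to true Koopman eigenvalues, with error $O(1/t)$ after $t$ snapshots. We then show that a sufficiently large, fixed bank of rank-one filters with random restarts almost surely recovers exactly the eigenpairs above a generic amplitude threshold, together with their number. Its eigenvalue error is $o(1/t)$. For finitely many modes in isotropic Gaussian noise, it attains the Cramér–Rao variance. No bound on the time of the last restart is claimed.

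**Key words.** Dynamic mode decomposition, Koopman modes, ensemble Kalman filter, continuous spectrum, global convergence

**MSC codes.** 37M10, 37A30, 62M20, 93E11

## 1. Introduction

The Koopman operator separates an observable of a nonlinear system into oscillating modes and a remainder with continuous spectrum [19]. Dynamic mode decomposition (DMD) [21] estimates the modes and their eigenvalues from snapshots. Two difficulties affect these estimates. Sensor noise biases the eigenvalues [9]. Also, when the observables do not span an invariant subspace, computed eigenvalues can converge to points outside the spectrum. This is known as spectral pollution [7].

Rigorous remedies are available when the record can be stored. Residual DMD controls pollution [7], and the methods of [8, 15] separate eigenvalues from continuous spectrum. In time series analysis, Hannan [13] proved that global maximization of the periodogram finds a frequency in regular stationary noise with error $o(1/t)$. He also proved a central limit theorem at the rate $t^{-3/2}$. ESPRIT attains that rate, up to logarithms, for independent noise and a small spectral tail [10]. These estimators work on a growing batch of data.

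Filtering offers a recursive alternative. Liu, Liu, Tong and Jiang [17] proposed EnKF-DMD, which treats the modes and eigenvalues as the state of an ensemble Kalman filter (EnKF). A related filter appears in [11]. The theorem for autonomous systems in [17] bounds the long-term data misfit by a multiple of the average noise size. It assumes an exact finite expansion, bounded parameters, and an exact linearization with uniformly bounded matrices. The last condition is restrictive, since the derivative of $\lambda^k$ grows like $k$ on the unit circle.

As the authors of [17] point out, bounds on the parameter error would be stronger, but the known ones need conditions such as strong convexity. Other results on nonlinear Kalman filters assume a nearly linear model [5] or, in frequency tracking, small initial errors and noise [16]. Spectral estimation is far from these settings. The misfit of $t$ snapshots typically has a number of local minima proportional to $t$, and the unmodelled part of the signal can exceed the modes of interest.

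In this article we give a global theory for a moving-frame form of EnKF-DMD on ergodic probability-preserving systems. There are three results.

1. **Nondegenerate runs are not polluted** (Theorem 4.2). Suppose that the eigenvalue spread vanishes, the modes neither vanish nor blow up, and, if there are several eigenvalues, they stay apart and take vanishing steps. Then every eigenvalue estimate converges to a true Koopman eigenvalue, whatever the initialization. Moreover, a frequency error with $\limsup t\,|\text{error}|<1/\sqrt3$ is automatically $o(1/t)$, and the mode is then recovered exactly.
2. **Every eigenpair present in the observable is attracting** (Theorem 4.3). No mixing or spectral gap is needed.
3. **Restarts give global convergence** (Theorem 4.4). The constant $1/\sqrt3$ yields a restart rule that requires no knowledge of the system. With it, sufficiently many rank-one filters find all eigenpairs above a generic threshold, using storage that does not grow with $t$.

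To our knowledge, the first and third are the first guarantees for an ensemble Kalman estimate of Koopman eigenpairs that need neither an accurate initialization nor a finite-dimensional invariant subspace.

The main step is to show that the nonlinear ensemble must contract at the rates of a linear Kalman filter, even when its mean is wrong. We then pass to a differential equation in logarithmic time, in the spirit of the ODE method [2, 18], and study its bounded orbits.

Section 2 collects the facts we need about the data. Section 3 defines the filter and the restart rule. Section 4 states the results, and Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Koopman modes of an ergodic system

**Assumption 2.1.** The map $F$ preserves a probability measure $\mu$ and is ergodic. The observable $g$ belongs to $L^2(\mu;\mathbb C^d)$. The snapshots are
$$
y_k=g(x_k)+\varepsilon_k,\qquad x_{k+1}=F(x_k),\qquad x_0\sim\mu .
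$$
The $\varepsilon_k$ are i.i.d., centered, square integrable and independent of $x_0$.

Forced and random systems are included whenever their skew product is ergodic.

The Koopman operator $\mathcal Kf=f\circ F$ is an isometry of $L^2(\mu)$. For $|\lambda|=1$, let $\Pi_\lambda$ be the orthogonal projection onto $\ker(\mathcal K-\lambda)$, applied to each component. The Koopman mode, with its initial coefficient included, is
$$
v_\lambda=(\Pi_\lambda g)(x_0).
$$
We set $v_\lambda=0$ when $\Pi_\lambda g=0$. Almost surely $(\Pi_\lambda g)(x_k)=\lambda^kv_\lambda$, and ergodicity gives $|v_\lambda|=\|\Pi_\lambda g\|_{L^2}$. Hence
$$
\Sigma_a=\{\lambda:|v_\lambda|>a\}
$$
is deterministic, and it has at most $\|g\|_{L^2}^2/a^2$ elements for $a>0$. The countable set $\Sigma_0$ may be dense in the circle. The remainder $g-\sum_\lambda\Pi_\lambda g$ has continuous spectrum and may be arbitrarily large.

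### 2.2. Modes as time averages

Define
$$
\mathcal E_k(\lambda,\tau)=\frac1k\max_{l\le k}\Big|\sum_{t=\tau+1}^{\tau+l}(\lambda^{-t}y_t-v_\lambda)\Big|,
\qquad \mathcal E_k(\lambda)=\mathcal E_k(\lambda,0).
$$

**Lemma 2.2.** Under Assumption 2.1, the following hold on one event of probability one.

(i) $\sup_n n^{-1}\sum_{k\le n}|y_k|^2<\infty$.

(ii) We have
$$
\lim_{b\downarrow0}\ \limsup_{n\to\infty}\ \sup_\omega\Big|\frac1n\sum_{k\le n}e^{-\mathrm ik\omega}\Big(y_k-\sum_{\lambda\in\Sigma_b}\lambda^kv_\lambda\Big)\Big|=0 .
$$
In particular, $\mathcal E_k(\lambda,\tau)\to0$ for every $|\lambda|=1$ and every $\tau$.

(iii) For every $\lambda\in\Sigma_0$ and $\delta>0$, there is $m_0$ such that the set $\{\tau:\sup_{k\ge m_0}\mathcal E_k(\lambda,\tau)\le\delta\}$ has a density greater than $1/2$.

*Proof.* The product of $F$ with the shift of the noise is ergodic, so (i) follows from Birkhoff's theorem.

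For (ii) we use the uniform Wiener–Wintner theorem [1, 4]. It states that if $f\in L^2$ is orthogonal to all eigenfunctions of an ergodic map $\mathsf T$, then $\sup_\omega|n^{-1}\sum_{k\le n}e^{-\mathrm ik\omega}f\circ \mathsf T^k|\to0$ almost surely. Apply it to the noise and to $g-\sum_\lambda\Pi_\lambda g$. By Birkhoff's theorem, the omitted modes contribute at most $(\sum_{\lambda\notin\Sigma_b}|v_\lambda|^2)^{1/2}$, which tends to zero with $b$.

The condition in (iii) is a fixed event shifted by $\tau$. Its probability tends to one as $m_0\to\infty$, so Birkhoff's theorem applies again. Countably many pairs $(\lambda,\delta)$ suffice. ∎

## 3. Koopman spectral estimation with EnKF

### 3.1. The filter

In [17], the observable is modelled as $\sum_{j\le r}\lambda_j^kb_j\phi_j$. We write the same expansion in the variables
$$
z_j=\lambda_j^kb_j\phi_j\in\mathbb C^d,\qquad \lambda_j=e^{\mathrm i\omega_j},\quad\omega_j\in\mathbb R .
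$$
Thus the modes rotate in the forecast step, as in the state–parameter filter of [11].

We identify $\mathbb C^d$ with $\mathbb R^{2d}$, and $\langle\cdot,\cdot\rangle$ denotes the real inner product. The state is $\theta=(z,\omega)\in\mathbb R^p$, where $p=r(2d+1)$. The forecast and observation maps are
$$
\Psi(z,\omega)=\big((e^{\mathrm i\omega_j}z_j)_{j\le r},\ \omega\big),\qquad H(z,\omega)=\sum_{j\le r}z_j .
$$

Fix an ensemble size $N\ge p+1$ and a parameter $\sigma>0$, which need not match the true noise level. A *run* starts at some index $m\ge1$ from a mean $\theta_m$ and a covariance $P_m\succ0$. Given $(\theta_k,P_k)$, take any ensemble $\theta_k^{(1)},\dots,\theta_k^{(N)}$ with this sample mean and covariance. The forecast is
$$
\theta_{k+1}^f=\frac1N\sum_i\Psi(\theta_k^{(i)}),\qquad
P_{k+1}^f=\frac1{N-1}\sum_i\big(\Psi(\theta_k^{(i)})-\theta^f_{k+1}\big)^{\otimes2}+Q_k ,
\tag{3.1}
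$$
where $Q_k=\sigma^2k^{-5/2}\operatorname{diag}(I,0)$ acts on the modes only. The analysis is
$$
P_{k+1}^{-1}=(P_{k+1}^f)^{-1}+\sigma^{-2}H^{\mathsf T}H,\qquad
\theta_{k+1}=\theta^f_{k+1}+\sigma^{-2}P_{k+1}H^{\mathsf T}(y_{k+1}-H\theta_{k+1}^f).
\tag{3.2}
$$
All these covariances are positive definite. As in the analysis of [17], the covariance update is exact. The ensemble transform filter [3] is one implementation, and our results hold for every choice of square root.

Write $\theta_k=(z(k),\omega(k))$ and $\lambda_j(k)=e^{\mathrm i\omega_j(k)}$. The estimate of the fixed mode $b_j\phi_j$ is $\lambda_j(k)^{-k}z_j(k)$. The spreads of the ensemble are
$$
s_k=(\operatorname{tr}P_k^{zz})^{1/2},\qquad q_k=(\operatorname{tr}P_k^{\omega\omega})^{1/2}.
$$
The sequence $q_k$ is nonincreasing.

### 3.2. Restarts

The global method uses $R$ filters of rank one. Each sees the raw snapshots and has its own clock and independent random numbers.

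> **Algorithm 3.1 (restarted EnKF-DMD).** The inputs are a threshold $a>0$ and the numbers $R$, $N\ge2d+2$ and $\sigma>0$. Filter $j$ begins its $n$-th trial at the current time $t$ as follows.
>
> 1. With probability $1/n$, wait until a time $\tau$ drawn uniformly from $\{t,\dots,2t\}$. Otherwise put $\tau=t$.
> 2. Draw $m\ge1$ with probability $1/(m(m+1))$, and draw $\omega$ uniformly from $[0,2\pi)$. Read $m$ snapshots and set
> $$z(m)=\frac1m\sum_{l=1}^me^{\mathrm i(m-l)\omega}y_{\tau+l},\qquad\omega(m)=\omega,\qquad P_m=\operatorname{diag}(\sigma^2m^{-1}I,\ m^{-3}).$$
> 3. Run (3.1)–(3.2) on $(y_{\tau+k})_k$. End the trial at the first $k\ge m$ at which one of these conditions fails:
>    - (a) $a<|z(k)|<\sigma m$ and $q_k\le1/k$;
>    - (b) the intervals $[\omega(l)-\frac1{2l},\ \omega(l)+\frac1{2l}]$, $m\le l\le k$, have a common point;
>    - (c) $\lambda(k)$ is at distance at least $1/m$ from the latest eigenvalue estimates of filters $1,\dots,j-1$.
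>
> At each time $2^\ell$, record the latest eigenvalue estimates $\tilde\lambda_1,\dots,\tilde\lambda_R$. At time $2^{\ell+1}$, let $\hat r$ be the largest integer in $[0,R]$ such that
> $$\Big|2^{-\ell}\sum_{2^\ell<t\le2^{\ell+1}}\tilde\lambda_j^{-t}y_t\Big|>a\quad(j\le\hat r),\qquad|\tilde\lambda_j-\tilde\lambda_{j'}|>2^{-\ell/2}\quad(j'<j\le\hat r).$$
> The output consists of the current estimates of the first $\hat r$ filters.

Condition (b) borrows the intersection-of-intervals rule from adaptive estimation [12]. It requires storing two endpoints. All sums are accumulated online, so with $N=2d+2$ the algorithm stores $O(Rd^2)$ real numbers. The occasional wait in step 1 prevents the trials from always starting on atypical stretches of the trajectory.

## 4. Analysis result

### 4.1. Runs with arbitrary initialization

**Definition 4.1.** A run of (3.1)–(3.2) is *nondegenerate* if $q_k\to0$ and
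$$
0<\liminf_k|z_j(k)|\le\limsup_k|z_j(k)|<\infty\quad\text{for every }j.
$$
If $r\ge2$, we also require $\lambda_j(k+1)-\lambda_j(k)\to0$ for every $j$, and $\liminf_k|\lambda_j(k)-\lambda_{j'}(k)|>0$ for $j\ne j'$.

These conditions concern only the output of the filter. They impose no rates and do not refer to the true spectrum.

**Theorem 4.2.** Under Assumption 2.1, almost surely the following hold for every nondegenerate run and every $j\le r$.

(i) The frequency $\omega_j(k)$ converges to some $\omega_j^*$, with error $O(1/k)$. The limit $\lambda_j^*=e^{\mathrm i\omega_j^*}$ is a Koopman eigenvalue, and its mode $v_j=v_{\lambda_j^*}$ satisfies
$$
|v_j|\ \ge\ \tfrac23\liminf_k|z_j(k)| .
\tag{4.1}
$$

(ii) The following are equivalent:

- (a) the mode estimate $\lambda_j(k)^{-k}z_j(k)$ converges;
- (b) $\limsup_k k|\omega_j(k)-\omega_j^*|<1/\sqrt3$;
- (c) $k(\omega_j(k)-\omega_j^*)\to0$ and $z_j(k)-(\lambda_j^*)^kv_j\to0$.

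When they hold, the limit in (a) is $v_j$.

The proof is in Appendices A.1 and A.2. We call a nondegenerate run *locked* if (c) holds for every $j$.

The exceptional event is that of Lemma 2.2 and does not depend on the run. The initialization may therefore use the data, as the exact DMD initialization of [17] does. Inequality (4.1) matters when the eigenvalues are dense: a large persistent estimate cannot be explained by a negligible true mode.

### 4.2. Attraction and accuracy

**Theorem 4.3.** Under Assumption 2.1, almost surely the following hold for all distinct $\lambda_j^*=e^{\mathrm i\omega_j^*}\in\Sigma_0$, $j\le r$, with modes $v_j$. Put
$$
\operatorname{err}_k=\sum_j\Big(|z_j(k)-(\lambda_j^*)^kv_j|+k|\omega_j(k)-\omega_j^*|\Big).
$$

(i) There are $C_*,\delta_*>0$, depending only on $d,N,\sigma$, the $\lambda_j^*$ and the $|v_j|$, with the following property. Suppose $0<\delta\le\delta_*$, $m\ge1/\delta$, $P_m=\operatorname{diag}(\sigma^2m^{-1}I,m^{-3}I)$, and
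$$
\operatorname{err}_m\le\delta,\qquad \max_j\sup_{k\ge m}\mathcal E_k(\lambda_j^*)\le\delta .
$$
Then the run is locked on these eigenpairs. Moreover, $\operatorname{err}_k\le C_*\delta$ and $q_k\le C_*k^{-3/2}$ for all $k\ge m$.

(ii) Consider any run locked on these eigenpairs. If $\max_j\mathcal E_k(\lambda_j^*)=O(k^{-\beta})$ with $0<\beta<1/2$, then $\operatorname{err}_k=O(k^{-\beta})$ and
$$
\omega_j(k)-\omega_j^*=\frac{12}{|v_j|^2k^3}\sum_{l\le k}\Big(l-\frac k2\Big)\big\langle \mathrm iv_j,(\lambda_j^*)^{-l}y_l\big\rangle+O(k^{-1-2\beta}).
\tag{4.2}
$$

The proof is in Appendix A.3. By Lemma 2.2, the condition on $\mathcal E_k$ in (i) holds for all large $m$. Theorems 4.2 and 4.3 therefore identify the possible eigenvalue limits of nondegenerate runs: they are exactly the $r$-tuples of distinct elements of $\Sigma_0$. The leading term of (4.2) is the one familiar from batch least squares [13].

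### 4.3. Global convergence

**Theorem 4.4.** Let Assumption 2.1 hold. Suppose that no mode has norm exactly $a$, and that $R\ge r_a:=\#\Sigma_a$. Then Algorithm 3.1 has the following properties.

(i) Almost surely, the first $r_a$ filters restart only finitely often, and eventually $\hat r=r_a$. Their outputs can be labelled $(\hat\lambda(t),\hat z_\lambda(t))$, $\lambda\in\Sigma_a$, so that
$$
t\,|\hat\lambda(t)-\lambda|\to0,\qquad|\hat z_\lambda(t)-\lambda^tv_\lambda|\to0 .
$$

(ii) The sum $\hat g_t$ of the output modes satisfies, almost surely,
$$
\lim_{T\to\infty}\frac1T\sum_{t\le T}|\hat g_t-g(x_t)|^2=\|g\|_{L^2}^2-\sum_{\lambda\in\Sigma_a}|v_\lambda|^2 .
\tag{4.3}
$$

(iii) Let $\lambda\in\Sigma_a$ and $0<\gamma\le1$. Suppose the spectral measure of $g-\Pi_\lambda g$, summed over components, gives mass $O(h^\gamma)$ to the arc of radius $h$ around $\lambda$. Then almost surely, for every $\beta<\gamma/2$,
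$$
|\hat\lambda(t)-\lambda|=O(t^{-1-\beta}),\qquad|\hat z_\lambda(t)-\lambda^tv_\lambda|=O(t^{-\beta}).
$$
If $\gamma=1$, then $t^{3/2}|\hat\lambda(t)-\lambda|$ is bounded in probability.

(iv) Suppose $g$ is a finite sum of modes and the noise has covariance $\sigma_0^2I$ on $\mathbb R^{2d}$. Then for each $\lambda\in\Sigma_a$,
$$
t^{3/2}\arg\big(\hat\lambda(t)/\lambda\big)\ \Longrightarrow\ \mathcal N\big(0,\ 12\sigma_0^2/|v_\lambda|^2\big).
$$

The proof is in Appendix A.4. Only countably many thresholds are excluded, and any $R\ge\|g\|_{L^2}^2/a^2$ suffices. For Gaussian noise, the variance in (iv) is the asymptotic Cramér–Rao bound [20].

It is useful to compare (4.3) with the misfit bound of [17]. The right-hand side contains no noise term. It is zero when $g$ is a finite sum of modes with norms above $a$, at every noise level. In general it is exactly the energy of the weaker modes and of the continuous spectrum.

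The threshold also explains why (i) is consistent with the lower bounds of [6], which show that recovering the whole point spectrum requires two successive limits. Here the second limit would be $a\downarrow0$.

## 5. Conclusion

For ergodic probability-preserving systems, nondegenerate runs of the filter (3.1)–(3.2) converge only to true Koopman eigenvalues. A restart rule turns this into almost sure recovery of all eigenpairs above a generic threshold. These conclusions hold for a fixed ensemble, in the presence of continuous spectrum, and without a linearization assumption.

The results concern the moving-frame filter, which uses no time delays. They do not cover the fixed-frame implementation of [17], rank-deficient ensembles, or damped and drifting eigenvalues. We give no bound on the time of the last restart. We also do not know whether a nondegenerate run can fail to be locked; condition (b) of Algorithm 3.1 excludes such runs.

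## Appendix A. Proofs

Rescaling $y$, $z$ and $a$ reduces everything to $\sigma=1$. We fix a data sequence satisfying Lemma 2.2, so the statements proved in A.1–A.3 are deterministic. Put $D_k=\operatorname{diag}(I,kI)$, where the factor $k$ acts on the frequencies.

Let $A_k$ be the Jacobian of $\Psi$ at $\theta_k$. Each ensemble member deviates from the mean by at most $\sqrt N s_k$ in $z$ and $\sqrt Nq_k$ in $\omega$. As long as $z(k)$ is bounded, Taylor's formula therefore gives
$$
\Psi(\theta_k^{(i)})=\Psi(\theta_k)+A_k(\theta_k^{(i)}-\theta_k)+(\rho_k^{(i)},0),\qquad|\rho_k^{(i)}|\le Cq_k(s_k+q_k).
\tag{A.1}
$$

### A.1. Contraction of the ensemble

Fix a nondegenerate run. In A.1 and A.2, constants may depend on the run and the data, and times are taken sufficiently large. Choose $a_0>0$ such that eventually $|z_j(k)|\ge a_0$ for all $j$.

Extend $z(k)$ and $\omega(k)$ by zero to $1\le k<m$. Define
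$$
\varphi_j(k)=\sum_{l<k}\omega_j(l),\qquad\tilde z_j(k)=e^{-\mathrm i\varphi_j(k)}z_j(k),\qquad b_j(k)=\sum_{l<k}\tilde z_j(l),
$$
and the linear maps
$$
T_k(\alpha,w)=\Big(\big(e^{\mathrm i\varphi_j(k)}(\alpha_j+\mathrm ib_j(k)w_j)\big)_j,\ w\Big),\qquad G_k=HT_k .
$$
Then $A_kT_k=T_{k+1}$. Each $T_k$ preserves the subspace $w=0$ and is an isometry on it.

We will need to discard interactions between different modes. For $j\ne j'$ and $\psi=\varphi_j-\varphi_{j'}$,
$$
e^{\mathrm i\psi(l)}=\frac{e^{\mathrm i\psi(l+1)}-e^{\mathrm i\psi(l)}}{\lambda_j(l)\overline{\lambda_{j'}(l)}-1}.
$$
The denominator stays away from zero and its increments tend to zero. If $f$ has bounded size and bounded total variation on an integer interval $W$, summation by parts gives
$$
\Big|\sum_{l\in W}f_le^{\mathrm i\psi(l)}\Big|\le C+o(1)\,|W| .
\tag{A.2}
$$
This holds uniformly as $\min W\to\infty$, and also for $W=[1,k]$ as $k\to\infty$.

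**Lemma A.1.** Every nondegenerate run satisfies $s_k=O(k^{-1/2})$ and $q_k=O(k^{-3/2})$.

*Proof.* **Step 1: a Gaussian realization.** We realize the covariances as those of auxiliary centered Gaussian vectors, in order to use the projection property of Kalman filtering [14]. The symbol $\|\cdot\|$ denotes their $L^2$ norm.

Start with $X_m\sim\mathcal N(0,P_m)$. Given $X_k$, choose $U_k$ so that $(X_k,U_k)$ has the sample covariance of $(\theta_k^{(i)},\rho_k^{(i)})$. We can take $U_k$ to be a linear function of $X_k$ plus fresh independent noise. With fresh $B_k\sim\mathcal N(0,k^{-5/2}I)$ and $\xi_{k+1}\sim\mathcal N(0,I)$, put
$$
X_{k+1}^f=A_kX_k+(U_k+B_k,0),\qquad I_{k+1}=HX^f_{k+1}+\xi_{k+1},\qquad X_{k+1}=X_{k+1}^f-P_{k+1}H^{\mathsf T}I_{k+1}.
$$
By (A.1), $X_{k+1}^f$ has covariance $P_{k+1}^f$. Inductively, $X_n$ has covariance $P_n$ and is independent of $I_{m+1},\dots,I_n$.

Fix $n$. Write $Y\equiv Y'$ when $Y-Y'$ is a linear function of these innovations. If $Y$ is a block of $X_n$, orthogonality gives
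$$
Y\equiv Y'\quad\Longrightarrow\quad\|Y\|\le\|Y'\| .
\tag{A.3}
$$
For indices up to $n$ we have $HX_l\equiv-\xi_l$ and $X_{l+1}\equiv A_lX_l+(U_l+B_l,0)$. In particular, all frequency blocks $X_l^\omega$ are congruent to $X_n^\omega$.

Let $W=(n'-\Delta,n']$ be an integer interval contained in $(n/2,n]$, and put $q=q_{\lfloor n/2\rfloor}$. Iterating the relations above gives, for $l\in W$,
$$
G_lT_{n'}^{-1}X_{n'}\equiv-\xi_l+Z_l,\qquad
\|Z_l\|\le C\Delta q\Big(q+\max_{n'-\Delta<k<n'}s_k\Big)+C\Delta^{1/2}n^{-5/4}.
\tag{A.4}
$$

**Step 2: the spread of the modes.** Take $n'=n$. The frequency block contributes at most $C\Delta q$ to the left side of (A.4), and we move that contribution into $Z_l$. By (A.2), the remaining observation maps have Gram matrix at least $(\Delta/2)I$, provided $\Delta$ exceeds a constant $\Delta_0$. Solving (A.4) by least squares and applying (A.3), we obtain
$$
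s_n\le C\Delta^{-1/2}+C\Delta q\Big(1+\max_{n-\Delta<k<n}s_k\Big),\qquad\Delta_0\le\Delta\le n/2 .
$$
Since $q\to0$, the choice $\Delta=\Delta_0$ shows that $s_n$ is bounded. The choice $\Delta=\lfloor\min(q^{-2/3},n/2)\rfloor$ then gives
$$
s_n^2\le C\big(q_{\lfloor n/2\rfloor}^{2/3}+n^{-1}\big).
\tag{A.5}
$$

**Step 3: the spread of the frequencies.** Put $h_n=q_{\lfloor n/4\rfloor}^{2/3}+1/n$, which tends to zero. The mode block of the gain $P_lH^{\mathsf T}$ has norm at most $Cs_l^2$. Thus (A.1) and (A.5) imply
$$
|\tilde z_j(l+1)-\tilde z_j(l)|\le Ch_n(1+|y_{l+1}|),\qquad n/2<l<n .
\tag{A.6}
$$

Place at least $n/(4\Delta)$ disjoint intervals of length $\Delta=\lfloor c_0/h_n\rfloor$ in $(n/2,n]$, where $c_0$ is a small constant. By Lemma 2.2(i), at least half of them satisfy $\sum_W(1+|y_l|)\le C\Delta$. Call these intervals good. If $c_0$ is small enough, each $\tilde z_j$ varies by at most $a_0/2$ on a good interval.

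On such an interval, the component of $b_j(l)$ in the direction of $\tilde z_j(n')$ increases by at least $a_0/2$ at every step. Also $|b_j(l)-b_j(n')|\le C\Delta$. Together these give
$$
\sum_{l\in W}\big|\alpha_j+\mathrm i(b_j(l)-b_j(n'))w_j\big|^2\ge c\Delta\big(|\alpha_j|^2+\Delta^2w_j^2\big).
$$
Since $\Delta\to\infty$, (A.2) shows that the cross terms between modes are negligible on this scale.

We can therefore solve (A.4) for both blocks by least squares. The result is
$$
X_n^\omega\equiv\xi_W+Z_W,\qquad\|\xi_W\|\le C\Delta^{-3/2},\qquad\|Z_W\|\le o(1)\,q+C\Delta^{-1/2}n^{-5/4},
$$
where $\xi_W$ is a linear function of $(\xi_l)_{l\in W}$. The variables $\xi_W$ from different intervals are independent. Averaging over the good intervals and using (A.3), we find
$$
q_n\le\frac C{\Delta\sqrt n}+o(1)\,q\le Cn^{-1/2}q_{\lfloor n/4\rfloor}^{2/3}+Cn^{-3/2}+o(1)\,q_{\lfloor n/4\rfloor}.
$$
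Hence $\bar q_n=n^{3/2}q_n$ satisfies
$$
\bar q_n\le C\bar q_{\lfloor n/4\rfloor}^{2/3}+C+o(1)\bar q_{\lfloor n/4\rfloor}\le C'+\tfrac12\bar q_{\lfloor n/4\rfloor}.
$$
It is therefore bounded, and (A.5) completes the proof. ∎

The frequency block of the gain has norm at most $Cq_ks_k$. Lemma A.1 thus gives
$$
|\tilde z_j(k)-\tilde z_j(k-1)|\le C\frac{1+|y_k|}k,\qquad|\omega_j(k)-\omega_j(k-1)|\le C\frac{1+|y_k|}{k^2}.
\tag{A.7}
$$
By Lemma 2.2(i), $\omega_j(k)=\omega_j^*+O(1/k)$ for some $\omega_j^*$.

We next identify the covariance. Define
$$
\bar b_j(k)=\frac1k\sum_{l\le k}b_j(l),\qquad S_j(k)=\frac1{k^3}\sum_{l\le k}|b_j(l)-\bar b_j(k)|^2,\qquad J_k=T_k^{\mathsf T}P_k^{-1}T_k .
$$

**Lemma A.2.** Eventually $c\le S_j(k)\le C$. The quadratic form of $k^{-1}D_k^{-1}J_kD_k^{-1}$ equals
$$
\sum_j\Big(\big|\alpha_j+\mathrm iw_j\bar b_j(k)/k\big|^2+S_j(k)w_j^2\Big)+o(1)\big(|\alpha|^2+|w|^2\big).
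\tag{A.8}
$$
In particular, $kD_kP_kD_k$ and its inverse are bounded.

*Proof.* The upper bound on $S_j$ follows from $|b_j(l)|\le Cl$. By (A.7) and the Cauchy–Schwarz inequality, $\tilde z_j$ varies by at most $C\sqrt\delta$ on $((1-\delta)k,k]$. For small fixed $\delta$, a component of $b_j$ therefore increases by at least $a_0/2$ per step there. This gives the lower bound.

Let $\Gamma_k=\sum_{l\le k}G_l^{\mathsf T}G_l$. Expanding the squares and using (A.2) proves (A.8) with $\Gamma_k$ in place of $J_k$. It remains to compare these two matrices.

For random vectors $Y,U$ and $0<\epsilon<1$,
$$
(1-\epsilon)\operatorname{Cov}Y-\epsilon^{-1}\operatorname{Cov}U\ \preceq\ \operatorname{Cov}(Y+U)\ \preceq\ (1+\epsilon)\operatorname{Cov}Y+2\epsilon^{-1}\operatorname{Cov}U .
$$
Take $Y=A_kX_k$, $U=(U_k,0)$ and $\epsilon=k^{-5/4}$. Since $\|U_k\|^2=O(k^{-4})$, eventually $2\epsilon^{-1}\operatorname{Cov}U\preceq Q_k$. Thus
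$$
(1-k^{-5/4})A_kP_kA_k^{\mathsf T}\ \preceq\ P_{k+1}^f\ \preceq\ (1+k^{-5/4})A_kP_kA_k^{\mathsf T}+2Q_k .
\tag{A.9}
$$

The left inequality gives
$$
J_{k+1}\preceq(1-k^{-5/4})^{-1}J_k+G_{k+1}^{\mathsf T}G_{k+1}.
$$
Since $\sum k^{-5/4}<\infty$, it follows that $J_k\preceq C(I+\Gamma_k)\preceq CkD_k^2$. In turn, this implies $Q_k\preceq Ck^{-3/2}A_kP_kA_k^{\mathsf T}$.

Both sides of (A.9) are now within a factor $1+O(k^{-5/4})$ of $A_kP_kA_k^{\mathsf T}$. Inverting gives
$$
\big\|D_k^{-1}(J_{k+1}-J_k-G_{k+1}^{\mathsf T}G_{k+1})D_k^{-1}\big\|\le Ck^{-1/4}.
$$
Sum these bounds, using $\|D_k^{-1}D_l\|\le1$ for $l\le k$. We obtain $k^{-1}D_k^{-1}(J_k-\Gamma_k)D_k^{-1}\to0$.

The last assertion follows because $D_kT_kD_k^{-1}$ and its inverse are bounded. ∎

### A.2. Proof of Theorem 4.2

Fix a mode $j$ and suppress its index. Write $v=v_{\lambda^*}$, which at this point could be zero. Define
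$$
\zeta(k)=e^{-\mathrm ik\omega^*}z(k),\qquad\nu(k)=k(\omega(k)-\omega^*),\qquad u(k)=e^{\mathrm i(\varphi(k)-k\omega^*)}\,\frac{b(k)-\bar b(k)}k .
$$
These sequences are bounded.

**Lemma A.3.** Every sequence of integers $n\to\infty$ has a subsequence along which the functions $t\mapsto(\zeta,u,S,\nu)(\lfloor ne^t\rfloor)$ converge locally uniformly on $\mathbb R$. Each limit is a bounded solution of
$$
\begin{aligned}
\dot\zeta&=(\mathrm i\nu-1)\zeta+v+\mathrm i\chi u,&\qquad \dot u&=(\mathrm i\nu-2)u+\zeta,\\
\dot S&=|u|^2-3S,& \dot\nu&=\nu+\chi,
\end{aligned}
\qquad\quad\chi=\frac{\langle \mathrm iu,v-\zeta\rangle}{S}.
\tag{A.10}
$$
It satisfies $\inf S>0$ and $\inf|\zeta|\ge\liminf_k|z(k)|$.

*Proof.* We have $k(b(k)-\bar b(k))=\sum_{l<k}l\tilde z(l)$. This identity and the usual recursion for a sample variance give
$$
\begin{aligned}
k^2u(k)&=e^{\mathrm i(\omega(k-1)-\omega^*)}\big[(k-1)^2u(k-1)+(k-1)\zeta(k-1)\big],\\
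k^3S(k)&=(k-1)^3S(k-1)+\frac{k^3}{k-1}|u(k)|^2 .
\end{aligned}
\tag{A.11}
$$

The analysis increment equals $T_kJ_k^{-1}G_k^{\mathsf T}(y_k-H\theta_k^f)$. Put $\iota_k=e^{-\mathrm ik\omega^*}(y_k-H\theta_k^f)$ and $\chi_k=\langle \mathrm iu(k),\iota_k\rangle/S(k)$. Inverting (A.8) and adding the forecast (A.1), we obtain
$$
\begin{aligned}
k\big(\zeta(k)-\zeta(k-1)\big)&=\mathrm i\nu(k-1)\zeta(k-1)+\iota_k+\mathrm i\chi_ku(k)+o(1)(1+|y_k|),\\
k\big(\nu(k)-\nu(k-1)\big)&=\nu(k-1)+\chi_k+o(1)(1+|y_k|).
\end{aligned}
\tag{A.12}
$$

All four sequences therefore have increments bounded by $C(1+|y_k|)/k$. By Lemma 2.2(i), they vary by at most $C\sqrt\delta+o(1)$ on $(n,(1+\delta)n]$. The Arzelà–Ascoli argument gives the convergent subsequences. For each fixed $L$, their total variations on $(n/L,Ln]$ are also bounded uniformly in $n$.

To identify the limits, write
$$
\iota_k=v-\zeta(k-1)+\big(e^{-\mathrm ik\omega^*}y_k-v\big)-\sum_{j'\ne j}e^{\mathrm ik(\omega_{j'}^*-\omega^*)}\zeta_{j'}(k-1)+O(1/k).
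$$
The sequence $e^{-\mathrm ik\omega^*}y_k-v$ has partial sums $o(k)$ by Lemma 2.2(ii). Each exponential in the sum over $j'$ has bounded partial sums. In the increments (A.12), these sequences are multiplied by $1/k$ and by weights of bounded size and variation. Summation by parts shows that their contributions tend to zero, uniformly over subintervals of $(n/L,Ln]$.

We may thus replace $\iota_k$ by $v-\zeta(k-1)$. Summing (A.11) and (A.12) gives the integral form of (A.10). ∎

**Proof of (i).** Convergence and its rate were proved after (A.7). Take any limit solution. By the definition of $\chi$, we have $\langle \mathrm iu,\zeta\rangle=\langle \mathrm iu,v\rangle-S\chi$. Hence
$$
\frac12\frac{d}{dt}|\zeta|^2=-|\zeta|^2+\langle\zeta,v\rangle+\chi\langle \mathrm iu,v\rangle-S\chi^2
\le-|\zeta|^2+|\zeta||v|+\frac{|v|^2}4\,\frac{|u|^2}S .
$$
Since $|u|^2/S=3+\frac d{dt}\log S$, this becomes
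$$
\frac d{dt}\Big(\frac{|\zeta|^2}2-\frac{|v|^2}4\log S\Big)\le-\Big(|\zeta|-\frac32|v|\Big)\Big(|\zeta|+\frac12|v|\Big).
$$
The differentiated function is bounded, so $\inf|\zeta|\le\frac32|v|$. This proves (4.1). In particular $v\ne0$, so $\lambda^*$ is a Koopman eigenvalue.

**Proof of (ii).** The mode estimate equals $e^{-\mathrm i\nu(k)}\zeta(k)$. Thus (c) implies (a) and (b), with limit $v$ in (a). For the converses, it suffices to show that every limit solution has $\nu\equiv0$ and $\zeta\equiv v$.

*Assume (b).* Then $\nu_*=\sup|\nu|<1/\sqrt3$. Put
$$
e=\zeta-v,\qquad f=e-\mathrm i\nu u,\qquad V=|f|^2+S\nu^2 .
$$
The function $V$ is the rescaled limit of the Mahalanobis error used in [17]. From (A.10),
$$
\dot f=-f+\nu^2u,\qquad\frac d{dt}(S\nu^2)=-S\nu^2+|f|^2-|e|^2 .
$$
Since $\langle f,u\rangle=\langle e,u\rangle$, it follows that
$$
\dot V=-V-|e|^2+2\nu^2\langle e,u\rangle\le-V+\nu^4|u|^2\le\Big(-1+\nu_*^2\frac{|u|^2}S\Big)V .
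$$
Using $|u|^2/S=3+\frac d{dt}\log S$ again, we find for $t_0<t$ that
$$
V(t)\le V(t_0)\,e^{-(1-3\nu_*^2)(t-t_0)}\Big(\frac{S(t)}{S(t_0)}\Big)^{\nu_*^2}.
$$
Letting $t_0\to-\infty$ gives $V\equiv0$, as required.

*Assume (a).* Then $e^{-\mathrm i\nu}\zeta$ is constant, so $\dot\zeta=\mathrm i(\nu+\chi)\zeta$. Comparison with (A.10) gives
$$
v-\zeta=\mathrm i\chi(\zeta-u).
\tag{A.13}
$$
Put $\varrho=|u|^2$, so that $\dot\varrho=-4\varrho+2\langle u,\zeta\rangle$. Substituting (A.13) into the definition of $\chi$ yields
$$
\chi\,\big(S-\tfrac12\dot\varrho-\varrho\big)=0 .
$$
Solutions of (A.10) with $S>0$ are real analytic, so one of the two factors vanishes identically.

If $S=\frac12\dot\varrho+\varrho$, the equation for $S$ gives $\ddot\varrho+5\dot\varrho+4\varrho=0$. Its only solution bounded on $\mathbb R$ is zero, which contradicts $S>0$. Hence $\chi\equiv0$. Then $\zeta\equiv v$ by (A.13), and $\dot\nu=\nu$ forces the bounded function $\nu$ to vanish. ∎

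### A.3. Proof of Theorem 4.3

We now use coordinates attached to the true modes. Put
$$
\theta_k^*=\big(((\lambda_j^*)^kv_j)_j,\ \omega^*\big),\qquad
T_k^*(\alpha,w)=\Big(\big((\lambda_j^*)^k(\alpha_j+\mathrm ikv_jw_j)\big)_j,\ w\Big).
$$
Here the star is a label, not an adjoint. Define
$$
G_k^*=HT_k^*,\qquad\eta_k=y_k-H\theta_k^*,\qquad e_k=(T_k^*)^{-1}(\theta_k-\theta_k^*),
$$
$$
J_k^*=(T_k^*)^{\mathsf T}P_k^{-1}T_k^*,\qquad M_k=k^{-1}D_k^{-1}J_k^*D_k^{-1},\qquad\epsilon_k=|D_ke_k| .
$$
The quantities $\epsilon_k$ and $\operatorname{err}_k$ are comparable, uniformly in $k$.

**One step.** Suppose $\epsilon_k\le1$ and $L^{-1}I\preceq M_k\preceq LI$, with $k$ large in terms of $L$. Then $s_k\le Ck^{-1/2}$ and $q_k\le Ck^{-3/2}$, so the remainder in (A.1) is $O(k^{-2})$.

Let $e^f$ and $J^f$ be the forecast error and information matrix in the coordinates $T_{k+1}^*$. Expanding $\Psi$ around $\theta_k^*$ gives
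$$
|D_k(e^f-e_k)|\le C\big(\epsilon_k^2/k+k^{-2}\big),\qquad
\big\|D_k\big((T_{k+1}^*)^{-1}A_kT_k^*-I\big)D_k^{-1}\big\|\le C\epsilon_k/k .
$$
Including the remainder in (A.1) and the inflation $Q_k$, we get
$$
kD_k(J^f)^{-1}D_k=M_k^{-1}+O\big(\epsilon_k/k+k^{-3/2}\big).
$$
Consequently,
$$
\|D_k^{-1}(J^f-J_k^*)D_k^{-1}\|\le C(\epsilon_k+k^{-1/2}),\qquad|D_k^{-1}(J^fe^f-J_k^*e_k)|\le C(\epsilon_k^2+k^{-1}).
$$

Because $H$ is linear, the analysis step satisfies the exact identities
$$
J_{k+1}^*=J^f+(G_{k+1}^*)^{\mathsf T}G_{k+1}^*,\qquad J_{k+1}^*e_{k+1}=J^fe^f+(G_{k+1}^*)^{\mathsf T}\eta_{k+1}.
$$
The weight multiplying $\eta_{k+1}$ does not depend on the state of the filter. This is why no mixing assumption is needed.

**Summation.** Define
$$
M_k^0=k^{-1}D_k^{-1}\Big(J_m^*+\sum_{m<l\le k}(G_l^*)^{\mathsf T}G_l^*\Big)D_k^{-1},\qquad
Y_k=k^{-1}D_k^{-1}\sum_{m<l\le k}(G_l^*)^{\mathsf T}\eta_l .
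$$
If the one-step hypotheses hold for $m\le l<k$, then
$$
\|M_k-M_k^0\|\le\frac Ck\sum_{m\le l<k}(\epsilon_l+l^{-1/2}),
\tag{A.14}
$$
$$
|M_kD_ke_k-Y_k|\le\frac Ck\Big(m\epsilon_m+\sum_{m\le l<k}(\epsilon_l^2+l^{-1})\Big).
\tag{A.15}
$$
Summation by parts gives $|Y_k|\le C\max_j\mathcal E_k(\lambda_j^*)+C/k$. For fixed $m$, we have $M_k^0=M_\infty+O(1/k)$, where $M_\infty$ has the quadratic form
$$
\sum_j\int_0^1|\alpha_j+\mathrm itv_jw_j|^2\,dt=\sum_j\Big(\big|\alpha_j+\tfrac{\mathrm i}2v_jw_j\big|^2+\tfrac1{12}|v_j|^2w_j^2\Big).
\tag{A.16}
$$

**Proof of (i).** There is an $L$ such that $2L^{-1}I\preceq M_k^0\preceq\frac L2I$ for all $k\ge m$ and all large $m$. For $k\le2m$, the lower bound comes from $J_m^*$. For $k>2m$, it comes from the terms with $k/2<l\le k$. The upper bound is immediate.

Suppose that $\epsilon_l\le K\delta$ and $L^{-1}I\preceq M_l\preceq LI$ for $m\le l<k$. Since $m\ge1/\delta$, (A.14) gives
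$$
\|M_k-M_k^0\|\le C(K\delta+\sqrt\delta).
$$
For small $\delta$, the bounds on $M_k$ therefore persist. Then (A.15) gives $\epsilon_k\le C(\delta+K^2\delta^2)$, with $C$ independent of $K$. Choosing first $K$ large and then $\delta_*$ small closes the induction. This proves the bounds on $\operatorname{err}_k$ and $q_k$.

Since $Y_k\to0$, (A.15) also gives $\limsup\epsilon_k\le C(\limsup\epsilon_k)^2$. For small $\delta_*$, this forces $\epsilon_k\to0$. The run is therefore locked.

**Proof of (ii).** By Lemma A.2, the one-step hypotheses hold from some index $m$ onward. Enlarge $m$ so that the quadratic terms in (A.15) are small multiples of $\epsilon_l$. Then
$$
\epsilon_k\le C'k^{-\beta}+\frac{1-\beta}{2k}\sum_{m\le l<k}\epsilon_l .
$$
Induction gives $\epsilon_k=O(k^{-\beta})$. Now (A.14) yields $M_k=M_\infty+O(k^{-\beta})$, and (A.15) yields
$$
D_ke_k=M_\infty^{-1}Y_k+O(k^{-2\beta}).
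$$
Invert (A.16) and take the $j$-th frequency component. Replacing $\eta_l$ by $y_l$ changes this component by $O(1/k)$, because $\langle \mathrm iv_j,v_j\rangle=0$ and the other modes oscillate. Restoring the first $m$ terms also costs $O(1/k)$. Division by $k$ gives (4.2). ∎

### A.4. Proof of Theorem 4.4

**Step 1: an unending trial is correct.** Consider a trial that never ends. By condition (b) and compactness, there is an $\omega^*$ with
$$
k|\omega(k)-\omega^*|\le\tfrac12<\tfrac1{\sqrt3}\qquad\text{for all }k\ge m .
$$
By condition (a), the run is nondegenerate. The proofs in A.1–A.3 apply to the shifted data $(y_{\tau+k})_k$, whose modes are $\lambda^\tau v_\lambda$. Theorem 4.2 shows that the run is locked. Its mode has norm at least $a$, and equality is excluded by hypothesis. Hence $e^{\mathrm i\omega^*}\in\Sigma_a$.

If the earlier filters converge, condition (c) shows that this eigenvalue differs from their limits.

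**Step 2: an unending trial occurs.** We use induction on $j\le r_a$. Condition on the data and on all random numbers of filters $1,\dots,j-1$. By induction, these filters converge to distinct elements of $\Sigma_a$. Choose a further element $\lambda\in\Sigma_a$.

Fix a small $\delta>0$ and then a large integer $m_*$. By Lemma 2.2(iii), the set
$$
\mathcal G=\Big\{\tau:\sup_{k\ge m_*}\mathcal E_k(\lambda,\tau)\le\delta\Big\}
$$
has density greater than $1/2$.

Suppose a trial has $\tau\in\mathcal G$ and $m=m_*$, and draws $\omega$ within $\delta/m_*$ of an argument of $\lambda$. Summation by parts in step 2 of the algorithm gives $\operatorname{err}_m\le C\delta$. Theorem 4.3(i) then gives $\operatorname{err}_k\le C'\delta$ and $q_k\le C'k^{-3/2}$ for all $k\ge m_*$. The constant $C'$ is independent of $\tau$, $\delta$ and $m_*$.

For $\delta$ small and $m_*$ large, conditions (a) and (b) therefore never fail. Neither does (c) if $\tau$ is sufficiently large, since the earlier filters converge to other eigenvalues. Such a trial never ends.

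The $n$-th trial, if reached, begins at a time $t\ge n-1$. For large $t$, at least half of $\{t,\dots,2t\}$ lies in $\mathcal G$. Thus, for all large $n$ and conditionally on the previous trials, the $n$-th trial never ends with probability at least
$$
\frac1n\cdot\frac12\cdot\frac1{m_*(m_*+1)}\cdot\frac\delta{\pi m_*}.
$$
These numbers have infinite sum, so almost surely some trial never ends. Step 1 completes the induction. The first $r_a$ filters thus lock on all the elements of $\Sigma_a$.

**Step 3: the rank.** For $j\le r_a$, the recorded estimate $\tilde\lambda_j$ is within $o(2^{-\ell})$ of its limit $\lambda$. By Lemma 2.2, the norm of its block average tends to $|v_\lambda|>a$. The separation test also holds eventually. Hence eventually $\hat r\ge r_a$.

Suppose $R>r_a$, and let $a'=\sup_{\lambda\notin\Sigma_a}|v_\lambda|$. Square summability and the hypothesis on $a$ give $a'<a$. By Lemma 2.2(ii), the block averages of the data agree, uniformly in frequency and for all large $\ell$, with those of a fixed finite sum of modes to within $(a-a')/2$.

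If $\tilde\lambda_{r_a+1}$ passes the separation test, the modes in $\Sigma_a$ contribute $O(2^{-\ell/2})$ to its average. The finitely many remaining modes have distinct eigenvalues. All but the nearest one contribute $O(2^{-\ell})$, and the nearest contributes at most $a'$. The norm of the average is therefore eventually below $a$. This proves $\hat r=r_a$, and hence (i).

**Step 4: the misfit.** By (i),
$$
\hat g_t-\sum_{\lambda\in\Sigma_a}(\Pi_\lambda g)(x_t)\to0 .
$$
Birkhoff's theorem and the orthogonality of the projections give (4.3).

**Step 5: rates.** Put $\Xi_n=\sum_{t\le n}(\lambda^{-t}y_t-v_\lambda)$. The spectral theorem bounds the contribution of $g$ to $\mathbb E|\Xi_n|^2$ by the integral of $\min(n^2,4|\lambda'-\lambda|^{-2})$ against the spectral measure of $g-\Pi_\lambda g$. The noise contributes $O(n)$. Splitting the circle into dyadic arcs, the hypothesis of (iii) gives
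$$
\mathbb E|\Xi_n|^2\le Cn^{2-\gamma}.
\tag{A.17}
$$
By stationarity, the same bound holds for every block of length $n$.

Each partial sum is a sum of dyadic blocks, with at most one block of each length. Since $2-\gamma\ge1$, the usual Rademacher–Menshov argument gives
$$
\mathbb E\max_{l\le2^\ell}|\Xi_l|^2\le C(\ell+1)^22^{\ell(2-\gamma)}.
$$
The Borel–Cantelli lemma now shows that $\mathcal E_k(\lambda)=O(k^{-\beta})$ almost surely, for every $\beta<\gamma/2$.

Apply Theorem 4.3(ii) to the final trial of the filter that converges to $\lambda$. This gives the almost sure rates in (iii). That trial starts at a finite time, so changing from its clock to absolute time alters (4.2) by $O(t^{-2})$. Almost surely,
$$
\arg\frac{\hat\lambda(t)}\lambda=\frac{12}{|v_\lambda|^2t^3}\sum_{l\le t}\Big(l-\frac t2\Big)\big\langle \mathrm iv_\lambda,\ \lambda^{-l}y_l-v_\lambda\big\rangle+O(t^{-1-2\beta}).
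\tag{A.18}
$$
When $\gamma=1$, choose $1/4<\beta<1/2$. The remainder is then $o(t^{-3/2})$. By (A.17) and summation by parts, the leading term has $L^2$ norm $O(t^{-3/2})$. This completes (iii).

Under the hypotheses of (iv), we may take $\gamma=1$. The other modes contribute $O(t^{-2})$ to (A.18). Given $x_0$, the variables $\langle \mathrm iv_\lambda,\lambda^{-l}\varepsilon_l\rangle$ are independent and centered, with variance $\sigma_0^2|v_\lambda|^2$ and uniformly integrable squares. Since $\sum_{l\le t}(l-t/2)^2\sim t^3/12$, the Lindeberg central limit theorem proves (iv). ∎
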